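# Ordered Workflow Satisfiability Without Enumerating Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ordered workflow satisfiability problem, a constraint on two steps applies only if the steps are performed in a given order. A workflow is weakly satisfiable if some schedule admits a valid allocation of users, and strongly satisfiable if every schedule does. Crampton and Gutin decide both properties by examining up to $k!$ schedules, where $k$ is the number of steps. We ask how much of this enumeration is necessary for binding-of-duty and separation-of-duty constraints.

If only binding of duty depends on the order, the schedules generate at most $9^k$ different unordered problems, and both properties can be decided in single-exponential time. If separation of duty also depends on the order, weak satisfiability can be decided in time $2^{k(\log k)^{2/3+o(1)}}$, up to a polynomial factor. In the same model, which allows order-independent constraints of Type 2, strong satisfiability has no $2^{o(k\log k)}$ algorithm unless $k\times k$ Clique has one. With Type 1 constraints alone, it is at least as hard as Graph Homomorphism.

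## 1 Introduction

The security policy of a business process says who may perform each step. It may also require two steps to be performed by different users (separation of duty) or by the same user (binding of duty). When steps can run in parallel, the need for such a rule may depend on which step happens first.

Consider an insurance claim in which the damage is inspected and a financial reserve is set, in either order. If the reserve is set first, the inspector should be someone else, since she might otherwise be inclined to confirm her own estimate. If the inspection comes first, the concern disappears. Similarly, an employee who telephones the claimant before the offer is drafted may be required to draft it.

Constraints of this kind go back to Crampton [6]. Crampton and Gutin [7, §5.1] called the resulting problem Ordered WSP (OWSP). They showed that it inherits fixed-parameter tractability from the ordinary workflow satisfiability problem (WSP), by solving one instance of WSP per schedule. They also noted that the same enumeration, at the same cost, decides whether *every* schedule can be staffed.

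For binding and separation of duty, WSP can be solved in time $O^*(2^k)$ [10], where $O^*$ hides factors polynomial in the input size. Almost all the cost therefore lies in the $k!$ schedules. To our knowledge, it has not been asked whether this factor is needed, and no bound of the form $2^{o(k\log k)}$ is known for either problem.

We find that the answer depends both on the kind of constraint and on the quantifier over schedules. Our contributions are:

- to show that ordered binding of duty produces at most $9^k$ different instances of WSP, which gives single-exponential algorithms for weak and strong satisfiability when no other constraints are ordered (Section 3);
- to decide weak satisfiability with both kinds of ordered constraint in deterministic time $O^*(2^{k(\log k)^{2/3+o(1)}})$ (Section 4);
- to show that replacing $2/3$ by a constant below $1/2$ would improve on the subexponential running time recently reported for 3-SAT (Section 4);
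- to show that strong satisfiability has no $O^*(2^{o(k\log k)})$ algorithm, assuming the corresponding bound for $k\times k$ Clique if Type 2 constraints are allowed, or for Graph Homomorphism if they are not (Section 5).

The second result uses subexponential tensor contraction, the discovery behind the refutations of the Exponential Time Hypothesis (ETH) announced by OpenAI and Anthropic [2, 18]. We prove the version we need, so none of our theorems relies on those preprints.

Section 2 gives the definitions. The algorithms are proved in the main text; the contraction lemma and the reductions are proved in the appendix. Section 6 discusses related work and open problems.

## 2 Background

We write $[m]$ for $\{1,\dots,m\}$, and $\log$ denotes the logarithm to base 2.

### 2.1 Ordered Workflow Satisfiability

We follow [7], but allow ordered and unordered constraints in the same schema.

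**Definition 1.** A *schema* is a tuple $((S,E),U,A,C,\vec C)$. Here $(S,E)$ is a directed acyclic graph of $k$ *steps*, $U$ is a set of $n$ *users*, and $A\subseteq S\times U$ is the authorization policy. With $\rho$ ranging over $\{=,\ne\}$:

- $C$ is a set of *unordered constraints* $(\rho,s,S')$, where $s\in S$ and $S'\subseteq S$;
- $\vec C$ is a set of *ordered constraints* $(\rho,s\to s')$, where $s$ and $s'$ are distinct steps.

Constraints $(\rho,s,S')$ are said to be of *Type 2*. If $S'=\{s'\}$, the constraint is of *Type 1* and we write $(\rho,s,s')$.

**Definition 2.** A *schedule* is a linear order $\prec$ on $S$ with $s\prec s'$ for all $(s,s')\in E$. A *plan* is a map $\pi:S\to U$. It is *valid* for $\prec$ if:

- $(s,\pi(s))\in A$ for all $s$;
- for each $(\rho,s,S')\in C$ there is $s'\in S'$ with $\pi(s)\mathrel\rho\pi(s')$;
- for each $(\rho,s\to s')\in\vec C$ with $s\prec s'$, we have $\pi(s)\mathrel\rho\pi(s')$.

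A schema is *weakly satisfiable* if some schedule has a valid plan, and *strongly satisfiable* if every schedule has one.

We call the two decision problems OWSP and Strong OWSP. The case $\vec C=\emptyset$ is WSP, which can be solved in time $O^*(2^k)$ [10, Proposition 3.3 and Theorem 3.4]. Enumeration therefore solves both ordered problems in time $O^*(2^kk!)$.

The case $C=\emptyset$ is the problem $\mathrm{OWSP}_1(=,\ne)$ of [7]. We write $\mathrm{OWSP}_1(=)$ or $\mathrm{OWSP}_1(\ne)$ if only one relation occurs. Unordered Type 1 constraints remain available in these problems, because $(\rho,s,s')$ is equivalent to the pair $(\rho,s\to s')$, $(\rho,s'\to s)$.

The *classes* of a plan are the nonempty sets $\pi^{-1}(u)$. As in [10], a set $T\subseteq S$ is *eligible* if, for every $s\in T$,

- $S'\cap T\ne\emptyset$ for all $(=,s,S')\in C$, and
- $S'\not\subseteq T$ for all $(\ne,s,S')\in C$.

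A plan satisfies $C$ exactly when all its classes are eligible.

### 2.2 Parameterized Complexity

All our algorithms are deterministic. In Multicolored Clique, we are given a graph whose vertices are split into $\kappa$ parts of size $\nu$, and we ask for a clique with one vertex in each part. Unless $\mathrm{FPT}=\mathrm W[1]$, this cannot be decided in time $f(\kappa)\nu^{O(1)}$ for any computable $f$.

The case $\nu=\kappa$ is known as $k\times k$ Clique [15]. The *$k\times k$ Clique Hypothesis* asserts that it cannot be decided in time $2^{o(\kappa\log\kappa)}$. This hypothesis was proposed by Szeider (see [16, 17]) and is not known to be affected by the failure of ETH.

## 3 Ordered Binding of Duty

Let $D$ be a loopless digraph and let $\prec$ be a linear order on its vertices. An arc $(s,s')$ is *forward* if $s\prec s'$. Let $\Pi(\prec)$ be the partition of the vertices into the connected components of the forward arcs, with directions ignored.

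If $D$ has an arc for each constraint $(=,s\to s')$, then under the schedule $\prec$ these constraints say precisely that the plan is constant on each block of $\Pi(\prec)$. A set of size $k$ has $2^{(1-o(1))k\log k}$ partitions, but few of them can occur in this way.

**Theorem 3.** *For every loopless digraph on $k$ vertices, the $k!$ linear orders give at most $9^k$ different partitions $\Pi(\prec)$.*

*Proof.* Given $\prec$, put $t(s)=2^i$ if $s$ is the $i$th vertex, and give the arc $(s,s')$ weight $t(s')-t(s)$. The weights are nonzero and distinct, and they are positive exactly on the forward arcs.

Call a set of arcs a *forest* if its underlying multigraph has no cycle. A forest of maximum weight contains only forward arcs, and its components are the blocks of $\Pi(\prec)$. Since the weights are distinct, there is exactly one such forest $F$.

Let $\delta_F(s)$ be the in-degree of $s$ in $F$ minus its out-degree. The weight of $F$ is $\sum_s t(s)\delta_F(s)$. Any forest $F'$ with $\delta_{F'}=\delta_F$ has the same weight, and hence equals $F$. Thus $\delta_F$ determines $\Pi(\prec)$, and it suffices to count these vectors.

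Put $c(0)=2$ and $c(j)=|j|$ for $j\ne0$. If $s$ is not isolated in $F$, then $c(\delta_F(s))$ is at most the degree of $s$. Hence the values $c(\delta_F(s))$ sum to at most $2m$ on any component with $m$ vertices, including when $m=1$. They therefore sum to at most $2k$ in total. The number of integer vectors with this property is at most

$$\sum_{\delta\in\mathbb Z^k}\prod_s 2^{2-c(\delta(s))}=\Big(1+2\sum_{j\ge1}2^{2-j}\Big)^k=9^k.\qquad\square$$

An oriented star gives $2^{k-1}$ partitions, so only the base of the exponential can be improved.

**Corollary 4.** *If every ordered constraint has the relation $=$, then weak and strong satisfiability can be decided in time $O^*(18^k)$. For $\mathrm{OWSP}_1(=)$, time $O^*(10^k)$ suffices for both.*

*Proof.* For each set $X\subseteq S$ closed under predecessors, in order of size, we list the partitions of $X$ produced by schedules of $X$. Appending a step $s$ merges $s$ with the blocks that contain its in-neighbors in $D[X\cup\{s\}]$. The new partition depends only on $s$ and the old partition, so duplicates may be discarded.

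By Theorem 3 applied to each $D[X]$, the lists have total length at most $\sum_X9^{|X|}\le10^k$. Each of the at most $9^k$ partitions of $S$ defines an instance of WSP, which we solve in time $O^*(2^k)$. If $C=\emptyset$, we need only check that every block has a user authorized for all its steps. The schema is weakly satisfiable if one of these instances is satisfiable, and strongly satisfiable if all are. $\square$

## 4 Ordered Separation of Duty

Theorem 3 has no analog for separation of duty: Lemma 9 below produces $2^{\Omega(k\log k)}$ different instances from one schema. We therefore search over schedules and plans together.

### 4.1 Grid Sums

Consider a $K\times K$ array $x$ whose entries are strings of $b$ bits. Let $f_u$ be a $\{0,1\}$-valued function of row $u$, and let $g_v$ be such a function of column $v$, all given as tables. The associated *grid sum* is

$$Z=\sum_x\prod_u f_u(x)\prod_v g_v(x).$$

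**Lemma 5.** *Let $K=2^d$, where $b\ge d\ge2$, and let $N=K^2b$. The grid sum can be computed in time $2^{O(N(\log d)^{5/2}/\sqrt d)}$.*

We claim no novelty for this lemma, which is a form of the contraction theorems of [2, 18]. The statement in [18, Theorem D.1], as reported in [19], allows each table to depend on about $N^{9/10}$ bits. Our tables will depend on $N^{1-o(1)}$ bits. Tables of any width are treated in [19], and the appendix gives a complete proof of the form above.

### 4.2 Solving OWSP

We divide the users into $K$ teams and the schedule into $K$ periods. For small $K$, it is cheap to guess the team and the period of every step. Once the few busy users have been dealt with, each remaining requirement concerns a single team or a single period.

**Theorem 6.** *OWSP, and in particular $\mathrm{OWSP}_1(=,\ne)$, can be decided in time $O^*\big(2^{k(\log k)^{2/3+o(1)}}\big)$.*

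*Proof.* Let $d=\lceil(\log k)^{2/3}\rceil$ and $K=2^d$. We may assume that $k$ is large, so that $\log k\le K\le\sqrt k$.

Embed $U$ in the smallest field of characteristic 2 with at least $\max(n,K)$ elements. Taking the first $d$ bits of the maps $u\mapsto\alpha u+\beta$ gives a pairwise independent family $\mathcal H$ of maps $U\to[K]$. This family has polynomial size.

*Outlines.* An *outline* consists of a map $\eta\in\mathcal H$ and, for each step $s$,

- a *team* $r(s)\in[K]$,
- a *period* $p(s)\in[K]$, and
- a *label* $\lambda(s)\in\{0,\dots,K^2\}$.

Steps with label $0$ are *light*. We require that each team has at most $3k/K$ light steps and that each period has at most $3k/K$ steps. There are $O^*(2^{O(dk)})$ outlines, and we try them all.

Fix an outline. An ordered constraint $(\rho,s\to s')$ is *internal* if $s$ and $s'$ are light and in the same team, and *external* otherwise. For an external constraint, the outline *predicts* equal users if $\lambda(s)=\lambda(s')\ne0$, and different users otherwise. Obtain $E'$ from $E$ by adding the arc $(s',s)$ whenever this prediction violates $\rho$. Discard the outline if some arc of $E'$ leads from a later period to an earlier one.

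*Tests.* Introduce a variable $t(s)\in[k]$ for each light step. A period *accepts* $t$ if the values on its light steps extend to an injection from all its steps to $[k]$ that increases along the arcs of $E'$ within the period.

A team $j$ *accepts* $t$ if its steps can be assigned to authorized users in $\eta^{-1}(j)$ so that every class $T$ has the following properties.

1. $T$ is eligible.
2. Either $T$ consists of light steps, or $T=\lambda^{-1}(i)$ for some $i\ne0$.
3. Suppose that $(\rho,s\to s')$ is internal, $s\in T$, and $(p(s),t(s))$ is lexicographically smaller than $(p(s'),t(s'))$. Then $s'\in T$ if and only if $\rho$ is $=$.

Each test depends on at most $3k/K$ variables. A period test takes time $O^*(k^{3k/K})\le O^*(8^k)$ by enumeration. A team test takes time $O^*(3^k)$: we process the users one at a time, recording which subsets of steps can be covered so far.

We claim that the schema is weakly satisfiable if and only if, for some outline that is not discarded, some $t$ is accepted by all teams and periods.

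*Soundness.* Suppose that $t$ is accepted. Extend it within each period, and order the steps lexicographically by $(p,t)$. This is a schedule that respects $E'$.

Different teams use disjoint sets of users, so their assignments combine into an authorized plan with the same classes. By property 1, this plan satisfies $C$. By property 3, it satisfies the internal constraints. By property 2 and the disjointness of the teams, every prediction is correct. Hence, for each external constraint $(\rho,s\to s')$, either the users are related by $\rho$, or $(s',s)\in E'$ and so $s'\prec s$.

*Completeness.* Suppose that $\pi$ is valid for $\prec$. Fewer than $K^2$ classes have more than $k/K^2$ steps. Give these classes distinct nonzero labels, and make all other steps light.

Choose $\eta\in\mathcal H$ at random and put $r=\eta\circ\pi$. The number of light steps in a given team has mean at most $k/K$. By pairwise independence, its variance is at most

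$$\frac1K\sum_{T\text{ light}}|T|^2\le\frac{k^2}{K^3}.$$

By Chebyshev's inequality, this number exceeds $3k/K$ with probability at most $1/(4K)$. So some $\eta$ meets the size requirement for all $K$ teams.

Cut the schedule into $K$ consecutive periods of at most $\lceil k/K\rceil$ steps, and let $t(s)$ be the position of $s$. The predictions are correct for $\pi$, so $\prec$ respects $E'$. Thus the outline is not discarded, and every test accepts. This proves the claim.

*Finding $t$.* Regard each light step as an edge joining its team to its period. This gives a bipartite multigraph of maximum degree at most $3k/K$. By König's theorem, it has a proper edge coloring with at most $3k/K$ colors. Reducing the colors modulo $K$ gives each light step a *residue* in $[K]$. Each team and each period has at most $\lceil3k/K^2\rceil$ light steps of any one residue.

Form a $K\times K$ array. For each light step $s$ of residue $v$, store a first copy of $t(s)$ in entry $(r(s),v)$ and a second copy in entry $(p(s),v)$. Entries of $b=2\lceil3k/K^2\rceil\lceil\log k\rceil$ bits suffice, and unused bits are ignored.

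Let $f_u$ check that the copies in row $u$ encode elements of $[k]$, that team $u$ accepts the first copies, and that period $u$ accepts the second copies. Let $g_v$ check that the two copies agree for every step of residue $v$. The grid sum is positive exactly when some $t$ is accepted by all teams and periods.

Here $N=K^2b=O(k\log k)$. Each table has $2^{N/K}=2^{O(k)}$ entries, so the tables can be built in time $O^*(2^{O(k)})$. By Lemma 5, the total running time is $O^*(2^e)$, where

$$e=O\Big(dk+\frac{k\log k\,(\log d)^{5/2}}{\sqrt d}\Big)=k(\log k)^{2/3+o(1)}.\qquad\square$$

### 4.3 Reducing 3-SAT to $\mathrm{OWSP}_1(\ne)$

The next result explains why Theorem 6 needs a tool as strong as Lemma 5.

**Theorem 7.** *Let $G$ be a graph with $m$ edges, no isolated vertices and maximum degree at most 4. In time $2^{O(m/\log m)}$, we can list instances of $\mathrm{OWSP}_1(\ne)$, each with $O(m/\log m)$ steps and users, such that $G$ is 3-colorable if and only if one of them is weakly satisfiable. In each instance, $(S,E)$ is a disjoint union of directed paths.*

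A 3-CNF formula with $m$ clauses reduces in polynomial time to 3-coloring such a graph with $O(m)$ edges [13]. This gives the following consequence.

**Corollary 8.** *If $\mathrm{OWSP}_1(\ne)$ can be decided in time $O^*(2^{o(k\log k)})$, then 3-SAT with $m$ clauses can be decided in time $2^{o(m)}$. If it can be decided in time $O^*(2^{O(k(\log k)^\gamma)})$ for a constant $0\le\gamma<1$, then 3-SAT can be decided in time $2^{O(m/(\log m)^{1-\gamma})}$.*

The bound reported for the new 3-SAT algorithms is $2^{O(m/\sqrt{\log m})}$ [16, §1.2]. Any $\gamma<1/2$ would improve it.

## 5 Strong Satisfiability

In Strong OWSP, the schedule is in effect chosen by an adversary. Ordered separation of duty lets the adversary choose users as well, at the cost of two extra steps per user.

Let $W$ be a schema with $E=\vec C=\emptyset$, and fix $Y\subseteq S$ and a nonempty set $V\subseteq U$. A plan $\pi$ *obeys* a map $\varphi:Y\to V$ if $\pi(y)\notin V\setminus\{\varphi(y)\}$ for all $y\in Y$.

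**Lemma 9.** *By adding $2|V|$ steps, some arcs and some ordered $\ne$ constraints to $W$, we can construct in polynomial time a schema that is strongly satisfiable if and only if every $\varphi:Y\to V$ is obeyed by a valid plan for $W$.*

In both applications, $\varphi$ is a proposed solution of a hard problem, and a valid plan points out a defect in it.

**Theorem 10.** *Strong OWSP, with unordered Type 2 constraints allowed, cannot be decided*

1. *in time $O^*(2^{o(k\log k)})$, unless the $k\times k$ Clique Hypothesis fails;*
2. *in time $O^*(2^{O(k)})$, unless $\mathrm{FPT}=\mathrm W[1]$.*

Under the first hypothesis, enumerating schedules is thus optimal for Strong OWSP, up to a constant factor in the exponent. By Theorem 6, strong satisfiability is then strictly harder than weak satisfiability on the same class of schemas.

For Type 1 constraints alone, we use a different source problem.

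**Theorem 11.** *Given nonempty simple graphs $G$ and $H$, we can construct in polynomial time an instance of $\mathrm{OWSP}_1(\ne)$ with $3|V(G)|+3|V(H)|$ steps that is strongly satisfiable if and only if there is no homomorphism from $G$ to $H$.*

So the same separation holds for $\mathrm{OWSP}_1(\ne)$, unless Graph Homomorphism on $m$ vertices in total can be decided in time $2^{o(m\log m)}$. We know of no such algorithm.

## 6 Concluding Remarks

The factor $k!$ in the method of Crampton and Gutin can be replaced by a single exponential for binding of duty. For weak satisfiability with both kinds of constraint, it can be replaced by $k^{o(k)}$. Under the stated hypotheses, a factor $k^{\Omega(k)}$ must remain for strong satisfiability. The algorithm of Corollary 4 is a simple dynamic program, whereas Theorem 6 is an asymptotic result that we do not expect to help at realistic values of $k$.

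### 6.1 Related Work

The closest work is [7], together with the WSP algorithm of Crampton, Gutin and Yeo [10]. Whether a plan satisfies the ordered constraints under some schedule is an acyclicity test, and it is unaffected by renaming users. Hence the algorithm of Cohen *et al.* [5] for user-independent constraints also decides OWSP, in time $O^*(2^{k\log k})$. Gutin and Wahlström [14] gave a matching lower bound for general user-independent constraints. It assumed the Strong ETH and did not address OWSP.

Order also matters in workflows with release points, where the known algorithms enumerate equivalence classes of schedules [8, 9]. Zavatteri and Viganò [21] study several ways of quantifying over uncontrollable conditional branches.

The proof of Theorem 3 is in the spirit of the fact that an acyclic orientation is determined by its out-degrees (see [20]). The rank-based method of Bodlaender *et al.* [3] also reduces families of partitions to single-exponential size. It does so by keeping representatives, whereas here the whole family is small. Borsik and Madarasi [4] study vertex orders whose backward arcs have a prescribed structure.

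The reduction in Theorem 7 borrows two devices from Cygan *et al.* [12]: packing logarithmically many colors into one variable, and guessing how often each value occurs. The second part of Theorem 10 uses the binary encoding of cliques, in the manner of Molter [17]. In the proof of Lemma 5, the low-rank approximation is the interpolation argument of Alman and Williams [1]. The choice of a different cut for each monomial resembles the argument of Croot, Lev and Pach [11]. We know [2, 18] through the accounts in [16, 17, 19], and our proof may overlap with theirs.

### 6.2 Future Work

We would like to close the gap between the exponents $2/3$ and $1/2$ in Section 4, and to find the best base in Theorem 3. We do not know whether Theorem 10 holds without Type 2 constraints. Finally, strong satisfiability lets the plan depend on the entire schedule. A reference monitor sees only a prefix of it, and the resulting game is a separate problem.

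## A Proofs

### Proof of Lemma 5

For bounded $d$, direct summation suffices, so assume that $d$ is large. Index the rows and columns of the array by $\mathbb F_2^d$. Let $\Omega$ be the set of the $N$ bit positions $(u,v,i)$. Identify an array with the set $X\subseteq\Omega$ of its ones, and write $f=\prod_uf_u$ and $g=\prod_vg_v$.

*Step 1: a sum of minors.* Split $Z$ according to the parity of the number of ones in each entry. This gives $2^{K^2}\le2^{N/d}$ sums. Fix one parity pattern, and set the tables $f_u$ and $g_v$ to zero on arguments that disagree with it.

Consider matrices whose rows and columns are both indexed by $\Omega$. Order the rows lexicographically by $(u,v,i)$ and the columns by $(v,u,i)$. We say that row $(u,v,i)$ is *located* at $u$, and that column $(u,v,i)$ is located at $v$. Taking non-square minors to be zero, define

$$\Phi(M)=\sum_{X,Y\subseteq\Omega}f(X)\,g(Y)\det M[X,Y].$$

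Let $P$ have entry 1 where the row and column have the same index, and 0 elsewhere. Then $\det P[X,Y]=0$ unless $X=Y$, in which case the minor is the sign of the permutation between the two orders on $X$. This permutation moves the ones of each array entry as a block, so its sign is determined by the parity pattern. The sum we want is therefore $\Phi(P)$, up to a known sign.

*Step 2: short range plus low rank.* Let $\ell=\lceil\sqrt{d\ln d}\,\rceil$. We construct rational matrices $Q$ and $L$ such that:

- $P=Q+L$;
- $Q$ vanishes between locations at Hamming distance greater than $\ell$;
- $\operatorname{rank}L\le2N/\sqrt d$.

Fix $a\in\mathbb F_2^d$ and $i\in[b]$, and index the rows and columns $(u,u+a,i)$ by their locations. They form the $K\times K$ matrix $\tau_a$ of translation by $a$. The matrix $P$ is the direct sum of these $Kb$ blocks.

Let $T_a=\sum_{j:a_j=1}\tau_{e_j}$, where the $e_j$ are the unit vectors. The characters $u\mapsto(-1)^{w\cdot u}$ form a common eigenbasis of $T_a$ and $\tau_a$. Writing $|a|$ for the Hamming weight, the respective eigenvalues are

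$$\theta_w=\sum_{j:a_j=1}(-1)^{w_j}\qquad\text{and}\qquad(-1)^{(|a|-\theta_w)/2}.$$

At most $\ell+1$ integers $\theta\in[-\ell,\ell]$ have the same parity as $|a|$. Let $p_a$ be the interpolating polynomial, of degree at most $\ell$, that equals $(-1)^{(|a|-\theta)/2}$ at these points.

Use $p_a(T_a)$ as the block of $Q$. It vanishes between locations at distance greater than $\ell$. The difference $\tau_a-p_a(T_a)$ annihilates every character with $|\theta_w|\le\ell$. By Hoeffding's inequality, the other characters form a fraction at most $2e^{-\ell^2/(2d)}\le2/\sqrt d$ of the basis. Summing over the blocks gives the rank bound.

*Step 3: a cut for each monomial.* Introduce variables $z_1,\dots,z_d$. Obtain $Q(z)$ from $Q$ by multiplying each entry by $\prod_{j:u_j\ne v_j}z_j$, where $u$ and $v$ are the locations of its row and column. Put

$$\Psi(z)=\Phi(Q(z)+L).$$

Then $\Phi(P)$ is the sum of the coefficients of $\Psi$, and $\Psi$ has total degree at most $\ell N$.

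Let $h=\lceil\frac12\log d\rceil$. For a set $H\subseteq[d]$ of size $h$, call a monomial *$H$-light* if its total degree in the variables $z_j$, $j\in H$, is at most $h\ell N/d$. Every monomial of degree at most $\ell N$ is $H$-light for some $H$: take the positions of its $h$ smallest exponents. It therefore suffices to compute, for each of the at most $2^d$ sets $H$, the coefficients of the $H$-light monomials of $\Psi$.

Fix $H$, and split the locations into $2^h$ *parts* according to their coordinates in $H$. Let $B$ agree with $Q(z)$ between locations in the same part and be zero elsewhere. Let $R=Q(z)+L-B$. The formula for a minor of a sum of two matrices gives

$$\Psi=\sum_{|X'|=|Y'|}\det R[X',Y']\;\Gamma(X',Y'),\tag{1}$$

where

$$\Gamma(X',Y')=\sum_{\substack{X''\subseteq\Omega\setminus X'\\Y''\subseteq\Omega\setminus Y'}}\epsilon(X',X'')\,\epsilon(Y',Y'')\,f(X'\cup X'')\,g(Y'\cup Y'')\det B[X'',Y''].$$

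Here $\epsilon(X',X'')$ is $-1$ raised to the number of pairs $(\omega',\omega'')\in X'\times X''$ in which $\omega''$ comes before $\omega'$ in the row order. The sign $\epsilon(Y',Y'')$ is defined in the same way from the column order.

Every entry of $R-L$ is divisible by some $z_j$ with $j\in H$. Expand a minor of $R$ of order $m$ into products of minors of $L$ and of $R-L$. Minors of $L$ of order greater than its rank vanish, so every resulting monomial has degree at least $m-\operatorname{rank}L$ in these variables. Consequently, the $H$-light coefficients are unchanged if we restrict (1) to

$$|X'|=|Y'|\le\xi N,\qquad\text{where}\quad\xi=\frac{h\ell}{d}+\frac2{\sqrt d}=\Theta\Big(\frac{(\log d)^{3/2}}{\sqrt d}\Big).$$

At most $(e/\xi)^{2\xi N}$ terms remain.

*Step 4: factorization.* Fix $X'$ and $Y'$. We check that each ingredient of $\Gamma(X',Y')$ factors over the parts.

- The sign $\epsilon(X',X'')$ is a product of fixed signs, one for each element of $X''$. The same holds for $\epsilon(Y',Y'')$.
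- Each $f_u$ depends only on rows located at $u$, and each $g_v$ only on columns located at $v$.
- The minor $\det B[X'',Y'']$ is the product of the corresponding minors in the parts, multiplied by the signs of the permutations that stably sort $X''$ and $Y''$ by part.

These last two permutations move the elements at each location as a block. In every nonzero term, the parities of the block sizes are determined by $X'$, $Y'$ and the parity pattern. Their signs are therefore known constants.

Thus $\Gamma(X',Y')$ is, up to a known sign, a product of $2^h$ independent sums. Each part contains $N/2^h$ rows and $N/2^h$ columns, so each sum has at most $4^{N/\sqrt d}$ terms. We evaluate these sums directly.

*Running time.* All the polynomials have degree at most $N$ in each of $d$ variables. The entries of $Q$ and $L$ have the common denominator $2^\ell\ell!$, and all coefficients have $N^{O(1)}$ bits. Each arithmetic operation, and each determinant (computed by interpolation), therefore takes time $N^{O(d)}$. Since $d\le\log N$, the total time is

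$$2^{N/d}\,(e/\xi)^{2\xi N}\,4^{N/\sqrt d}\,N^{O(d)}=2^{O(N(\log d)^{5/2}/\sqrt d)}.\qquad\square$$

### Proof of Theorem 7

Assume that $m$ is large. Put $q=\lceil m^{1/3}\rceil$, $g=\lceil m^{1/7}\rceil$ and $w=\lfloor\frac18\log_3m\rfloor$. A 3-coloring of $G$ amounts to a coloring of its $2m$ half-edges that satisfies two kinds of condition:

- *edge conditions*: the two halves of an edge have different colors;
- *vertex conditions*: half-edges at the same vertex have the same color.

*Words.* Divide the edges evenly into $q$ *edge blocks*, and the vertices evenly into $q$ *vertex blocks*. Each half-edge belongs to one block of each kind. For each of the $q^2$ pairs of blocks, split its half-edges into *words* of size $w$, with at most one smaller word. The number of words is $M\le2m/w+q^2=O(m/\log m)$.

Write $\alpha(x)$ and $\beta(x)$ for the edge block and the vertex block of a word $x$. Each word shares a block with at most $\mu=O(m^{2/3})$ others. Two distinct words are *edge-linked* or *vertex-linked* if a condition of that kind involves both. Linked words share a block of the corresponding kind, and each word is linked to at most $4w$ others.

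For each word, fix a surjection from $[3^w]$ onto those of its colorings that satisfy the conditions within the word. If some word has no such coloring, then $G$ is not 3-colorable and we output the empty list. It remains to give each word a *value* in $[3^w]$ so that the conditions between linked words hold.

*Batches.* We partition the words into *batches* of size at most $g$ with the following properties.

- **(a)** No two words in a batch share a block.
- **(b)** If $x\in P$ and $y\in P'$ are edge-linked, then $(x,y)$ is the only pair in $P\times P'$ that shares an edge block. The same holds for vertex links and vertex blocks.

Insert the words one at a time, opening a new batch only when necessary. When $x$ is inserted, at most $M/g$ batches are full, and at most $\mu$ are excluded by (a).

Suppose that inserting $x$ into $P$ preserves (a) but violates (b). Then there are distinct pairs $(x_1,y_1),(x_2,y_2)\in P\times P'$ with $x\in\{x_1,x_2\}$, where the first pair is linked and the second shares a block of the same kind. By (a) for $P'$, we have $x_1\ne x_2$. In particular, opening a new batch is always allowed.

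The other word of $\{x_1,x_2\}$ is reached from $x$ by following a link, moving within a batch and moving within a block, in this order or its reverse. So (b) excludes at most $8wg\mu$ batches. The number of batches is therefore at most

$$M/g+\mu(1+8wg)+1=O(m^{6/7}).$$

For each batch $P$, guess the multiset of values of its words. There are at most $2^{|P|+3^w}$ choices for $P$, and hence $2^{M+O(m^{6/7+1/8})}=2^{O(m/\log m)}$ guesses in all. We build one instance for each guess.

*The instance.* The users are the $2q$ blocks. For a batch $P=\{x_1,\dots,x_p\}$, create $p$ *cells*, one for each element of the guessed multiset and carrying that value. Then create the following steps.

- A path $e_1,f_1,e_2,f_2,\dots,e_p,f_p$. Only $\alpha(x_i)$ is authorized for $e_i$, and only $\beta(x_i)$ for $f_i$.
- For each cell $c$, a path $a_c,b_c$. The users $\alpha(x_1),\dots,\alpha(x_p)$ are authorized for $a_c$, and $\beta(x_1),\dots,\beta(x_p)$ for $b_c$.

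There are $4M$ steps in total. Within each batch, add $(\ne,a_c,a_{c'})$ and $(\ne,b_c,b_{c'})$ for all $c\ne c'$. Also add $(\ne,a_c\to e_i)$ and $(\ne,f_i\to b_c)$ for all $c$ and $i$.

Finally, let $x\in P$ and $y\in P'$ be edge-linked, and let $c$ and $c'$ be cells of $P$ and $P'$. Add $(\ne,a_c,a_{c'})$ if giving $x$ the value of $c$ and $y$ the value of $c'$ violates an edge condition. Treat vertex links in the same way, using $b_c$ and $b_{c'}$. We call these the *link constraints*.

*Correctness.* Let $\pi$ be valid for $\prec$. In a given batch, write $\pi(a_c)=\alpha(x_{i(c)})$ and $\pi(b_c)=\beta(x_{j(c)})$. By (a) and the unordered constraints, $i$ and $j$ are well-defined bijections from the cells to $[p]$. The ordered constraints force

$$e_{i(c)}\prec a_c\prec b_c\prec f_{j(c)},$$

so $i(c)\le j(c)$ for every $c$. The two sides have the same sum, and hence $i=j$.

Match $c$ with $x_{i(c)}$, and give this word the value of $c$. If linked words are matched with $c$ and $c'$, then the corresponding steps of these cells have the same user. So there is no link constraint between those steps, and the two values violate no condition of that kind. Thus $G$ is 3-colorable.

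Conversely, take values that represent a 3-coloring, and consider the guess they define. In each batch, match every word $x_i$ with its own cell $c$ of the same value. Assign $\alpha(x_i)$ to $a_c$ and $\beta(x_i)$ to $b_c$, and schedule $e_i,a_c,b_c,f_i$ consecutively, for $i=1,\dots,p$.

The constraints within batches hold by (a). By (b), a link constraint introduced for $x$ and $y$ can fail only if its cells are matched with $x$ and $y$. That would mean that the coloring violates a condition. $\square$

### Proof of Lemma 9

Write $V=[m]$. For each $a\in V$, add steps $e_a$ and $f_a$, for which only $a$ is authorized. Arrange them in the path

$$e_1,\ e_2,f_1,\ e_3,f_2,\ \dots,\ e_m,f_{m-1},\ f_m.$$

For each $y\in Y$, add the arcs $(e_1,y)$ and $(y,f_m)$. For all $y\in Y$ and $a\in V$, add the constraints $(\ne,y\to e_a)$ and $(\ne,f_a\to y)$. Their only effect is that user $a$ may perform $y$ only if $e_a\prec y\prec f_a$.

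Given a schedule, let $\varphi(y)$ be the largest $a$ with $e_a\prec y$. Then $y\prec f_{\varphi(y)}$. So any valid plan for $W$ that obeys $\varphi$ extends to a plan that is valid for this schedule.

Conversely, given $\varphi$, place each $y$ in the gap of the path that follows $f_{\varphi(y)-1}$, or in the gap that follows $e_1$ if $\varphi(y)=1$. Then $e_a\prec y\prec f_a$ holds only for $a=\varphi(y)$. So every plan that is valid for this schedule obeys $\varphi$. $\square$

### Proof of Theorem 10

Take an instance of Multicolored Clique with $\kappa,\nu\ge2$. Name the vertices of each part by distinct strings of $\lambda=\lceil\log\nu\rceil$ bits. For an integer $w\ge1$, to be chosen later, put

$$Y=[\lceil\kappa/w\rceil]\times[\lambda],\qquad V=\{0,1\}^w.$$

A map $\varphi:Y\to V$ *selects* a string for each part. For part $(g-1)w+j$, where $j\in[w]$, this string consists of the $j$th bits of $\varphi(g,1),\dots,\varphi(g,\lambda)$.

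A *defect* consists of two distinct parts and a string for each, such that the strings are not the names of two adjacent vertices. We may assume that a defect exists, since otherwise there is a clique. The map $\varphi$ *exhibits* a defect if it selects both its strings. There is no multicolored clique if and only if every $\varphi$ exhibits a defect.

Selecting a given string means that the $j$th bit of $\varphi$ is 0 on one subset of $Y$ and 1 on another. So for each defect $x$ there are sets $Y_r(x)\subseteq Y$ and $V_r(x)\subseteq V$, for $r\in[4]$, such that

$$\varphi\text{ exhibits }x\iff\varphi(Y_r(x))\subseteq V_r(x)\text{ for all }r\in[4].$$

We define a schema $W$ whose users are the elements of $V$, the defects, and one further user $\star$. Its steps are as follows, where $y\in Y$, $a\in V$ and $r\in[4]$.

| Step | Authorized users |
|---|---|
| $s_0$ | all defects |
| $y$ | $V$ |
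| $c_a$ | $a$ |
| $p_{y,r}$ | $V$, and the defects $x$ with $y\notin Y_r(x)$ |
| $q_{a,r}$ | $a$, and the defects $x$ with $a\in V_r(x)$ |
| $q'_{a,r}$ | $a$ and $\star$ |

Its constraints are

$$(=,p_{y,r},\{s_0,y\}),\qquad(=,p_{y,r},\{s_0\}\cup\{q'_{a,r}:a\in V\}),$$

$$(=,q_{a,r},\{s_0,c_a\}),\qquad(\ne,q_{a,r},q'_{a,r}).$$

Suppose that $\pi$ is valid and obeys $\varphi$, so that $\pi(y)=\varphi(y)$ on $Y$. Let $x=\pi(s_0)$, let $y\in Y_r(x)$, and let $a=\varphi(y)$. Since $x$ is not authorized for $p_{y,r}$, the first constraint gives $\pi(p_{y,r})=a$. The second then gives $\pi(q'_{a,r})=a$. The last two give $\pi(q_{a,r})=x$, and so $a\in V_r(x)$. Thus $\varphi$ exhibits $x$.

Conversely, suppose that $\varphi$ exhibits $x$. Assign $x$ to $s_0$, $\varphi(y)$ to $y$, and $a$ to $c_a$. Assign $\varphi(y)$ to $p_{y,r}$ if $y\in Y_r(x)$, and $x$ otherwise. Assign $(x,a)$ to $(q_{a,r},q'_{a,r})$ if $a\in V_r(x)$, and $(a,\star)$ otherwise. This plan is valid and obeys $\varphi$.

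By Lemma 9, we obtain a schema that is strongly satisfiable if and only if there is no multicolored clique. It is built in time polynomial in $\kappa$, $\nu$ and $2^w$, and it has

$$k=5\lceil\kappa/w\rceil\lambda+11\cdot2^w+1$$

steps.

For the first claim, let $\nu=\kappa$ and $w=\lambda$. Then $k=\Theta(\kappa)$, and the schema has size polynomial in $\kappa$. For the second, let $w=\kappa$. Then $k=O(\log\nu+2^\kappa)$, so an $O^*(2^{O(k)})$ algorithm would solve Multicolored Clique in time $2^{O(2^\kappa)}\nu^{O(1)}$. $\square$

### Proof of Theorem 11

Let $Y=V(G)$ and $V=V(H)$. The users of $W$ are the elements of $V$, two further users $0$ and $\star$, and two further disjoint sets $Z$ and $Z'$ of size $|Y|-1$. For $y\in Y$ and $a\in V$, the steps are as follows.

| Step | Authorized users |
|---|---|
| $y$ | $V\cup\{0\}$ |
| $p_y$ | $Z\cup\{0\}$ |
| $p'_y$ | $Z'\cup\{0\}$ |
| $q_a$ | $a$ and $\star$ |

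Add unordered Type 1 constraints that require different users for:

- any two of the steps $p_y$, and any two of the steps $p'_y$;
- $p_y$ and $y$, and also $p'_y$ and $y$;
- $p_y$ and $p'_{y'}$ whenever $yy'\notin E(G)$, including when $y=y'$;
- $q_a$ and $y$, for all $a$ and $y$;
- $q_a$ and $q_{a'}$ whenever $aa'\in E(H)$.

We claim that $\varphi:Y\to V$ is obeyed by a valid plan if and only if it is not a homomorphism.

Let $\pi$ be such a plan. By the pigeonhole principle, $\pi(p_y)=\pi(p'_{y'})=0$ for some $y$ and $y'$. Then $yy'\in E(G)$, and neither $y$ nor $y'$ is assigned $0$. So they are assigned $a=\varphi(y)$ and $a'=\varphi(y')$. This forces $\pi(q_a)=\pi(q_{a'})=\star$, and hence $aa'\notin E(H)$.

Conversely, suppose that $yy'\in E(G)$ and $\varphi(y)\varphi(y')\notin E(H)$. Assign $y$ and $y'$ according to $\varphi$, and assign $0$ to the rest of $Y$. Assign $0$ to $p_y$ and $p'_{y'}$, and assign distinct members of $Z$ and $Z'$ to the other steps of those two families. Assign $\star$ to $q_{\varphi(y)}$ and $q_{\varphi(y')}$, and $a$ to every other $q_a$. This plan is valid and obeys $\varphi$.

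Now apply Lemma 9, and replace each unordered constraint by two ordered ones. The result is an instance of $\mathrm{OWSP}_1(\ne)$ with $3|Y|+3|V|$ steps and the required property. $\square$
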